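# The limits of closest assignment constraints for the metric obnoxious p-median problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how far closest assignment constraints can be strengthened for the obnoxious $p$-median problem, or equivalently the $r$-interdiction median problem, with nonnegative demands on an $n$-point metric space. The families classified by Espejo, Marín and Rodríguez-Chía have an unbounded integrality gap, even when used together. For $2\le m\le n$, the set of all valid inequalities that involve the assignment variables of at most $m$ clients has worst-case gap $\Theta(\log(2n/m))$, and $O(n^3)$ of them attain this order. Moreover, every instance has a single valid inequality, independent of the demands, that brings the gap of an explicit system of two-client constraints down to at most 49. Its coefficients come from a linear program of exponential size, and we do not claim that they can be computed efficiently.

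*Keywords:* Discrete location; Integer programming; Closest assignment; Valid inequalities; Integrality gap

## 1. Introduction

We work in the following setting. A set $A$ of $n$ clients carries a metric $d$, and $J\subseteq A$ is the set of sites. A site without a client of its own is treated as a client with demand zero. Exactly $p$ sites are opened, with $1\le p<|J|$, so that $r=|J|-p$ sites stay closed. Each client $i$ has a demand $P_i\ge0$, not all zero, and is assigned to a closest open site. Ties are allowed and may be broken in any way.

The *obnoxious $p$-median problem* (Belotti et al., 2007) asks for the $p$ sites that maximize the total weighted distance. Read as the choice of $r$ sites to destroy, it is the *$r$-interdiction median problem* (Church et al., 2004). With the usual opening variables $y_j$ and assignment variables $x_{ij}$, it is

$$\max\ \sum_{i\in A}\sum_{j\in J}P_id_{ij}x_{ij}\tag{1}$$

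$$\text{s.t.}\quad\sum_{j\in J}x_{ij}=1\quad\forall i\in A,\tag{2}$$

$$x_{ij}\le y_j\quad\forall i\in A,\ j\in J,\tag{3}$$

$$\sum_{j\in J}y_j=p,\tag{4}$$

$$x\ge0,\quad 0\le y\le1,\tag{5}$$

$$x,y\text{ integer},\tag{6}$$

together with *closest assignment constraints* (CAC). The objective rewards distant assignments, so the CAC are essential in this model.

An inequality is *valid* if it holds at every solution of (2)–(6) in which all clients use closest open sites. It is an *$m$-client inequality* if it contains the $x$-variables of at most $m$ clients. It may contain any of the $y$-variables. The *gap* of a system of valid inequalities is the maximum of (1) over that system and (2)–(5), divided by the integer optimum.

Espejo et al. (2012) compared the known CAC by dominance and found two non-dominated families. They proposed using both together, and left the benefit of doing so for later study. Dominance does not say how large a gap remains, or what kind of inequality could remove it. Our purpose is to answer these two questions for problem (1). We prove the following.

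- The two non-dominated families together have an unbounded gap on four points of a line (Example 2.1).
- All valid $m$-client inequalities together leave a worst-case gap of $\Omega(\log(2n/m))$, even with unit demands (Proposition 3.1).
- For every $A,d,J,p$ there is one valid inequality which, added to $O(n^3)$ explicit two-client constraints, gives gap at most 49 for all demands simultaneously (Proposition 4.6). This is an existence result.
- For every $2\le m\le n$, the lower bound is attained up to a constant factor by $O(n^3)$ inequalities that do not depend on the demands (Proposition 5.2).

Independence of the demands is what makes the upper bounds meaningful, since otherwise one could add the inequality "objective $\le$ optimum". The CAC reviewed by Espejo et al. all have this property. It is also the usual convention in work on the size of linear formulations (see Bazzi et al., 2015).

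Section 2 recalls the existing constraints and the tools we borrow. Section 3 proves the lower bound. Section 4 constructs the new constraints, and Section 5 adapts them to a limit on the number of clients per inequality. Section 6 summarizes the results.

## 2. Closest assignment constraints in the literature

In this section $J=A$. Church and Cohon (1976) used the constraints

$$\sum_{a:d_{ia}\le d_{ij}}x_{ia}\ge y_j\quad\forall i,j.\tag{$\mathcal{CC}$}$$

Given (2), they are equivalent to those of Wagner and Falkson (1975). Cánovas et al. (2007) strengthened them by bringing in a second client:

$$\sum_{a:d_{ia}>d_{ij}}x_{ia}+\sum_{a:d_{ia}\le d_{ij},\,d_{ka}>d_{kj}}x_{ka}+y_j\le1\quad\forall i,j,k.\tag{$\mathcal{CGLM}$}$$

Espejo et al. (2012) introduced a one-client family $\mathcal{EMR}$ that exploits (4). We need it only for $p=n-1$. With $\theta_{ij}=\{a:d_{ia}<d_{ij}\}$, it then reads

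$$\sum_a\min\{|\theta_{ia}|,|\theta_{ij}|\}\,x_{ia}+\sum_{a\in\theta_{ij}}y_a\le|\theta_{ij}|\quad\forall i,j.\tag{7}$$

They proved that (2)–(5), $\mathcal{CGLM}$ and $\mathcal{EMR}$ imply all the other families in their classification.

**Example 2.1.** Place points $1,2,3,4$ at positions $0,1,L,L+2$ of a line, with $L\ge4$, unit demands and $p=3$. Only one site is closed, so the optimum is 2.

Let $(x^*,y^*)$ be the average of the two closest assignment solutions with open sets $\{3,4\}$ and $\{1,2,3,4\}$. It satisfies (4). Constraints (2), (3), (5), $\mathcal{CGLM}$ and (7) hold for closest assignment to any nonempty set of sites. For (7), observe that no site of $\theta_{ia}$ is open when $i$ is assigned to $a$.

Hence $(x^*,y^*)$ satisfies every family in the classification. Its objective value is $L-1/2$, so the gap is unbounded.

This particular point is removed by forbidding each client its $p-1$ farthest sites, a classical reduction (Rosing et al., 1979). Section 3 shows that no repair of this kind yields a bounded gap.

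Further inequalities for location with client preferences were obtained from the underlying set packing structure by Vasilyev et al. (2013). For covering models with weights of both signs, Lv et al. (2024) gave an unbounded gap example and studied inequalities linking two customers. Our constraints (10) below are elementary inequalities of these types, and we claim no novelty for them. We know of no earlier bound on the worst-case gap of CAC for the metric problem (1).

Our proofs use several ideas from metric partitioning.

- Expanders are the standard source of logarithmic gaps (Leighton and Rao, 1999).
- Proposition 4.3 is a form of correlated rounding (Kleinberg and Tardos, 2002; Calinescu et al., 2004), carried out with exponential clocks (Buchbinder et al., 2013; Miller et al., 2013).
- Proposition 5.1 adapts the passage from sparse covers to padded decompositions of Conroy and Filtser (2025) to nonuniform radii and overlaps.
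- Duality was used to obtain one structure serving all demands by Räcke (2008) and Andersen and Feige (2009).

The main new step is in Propositions 4.4 and 4.5. There, an arbitrary distribution of feasible solutions is used to price distances, at a cost that is small on average for that same distribution.

## 3. A lower bound for inequalities with few clients

Let $\Gamma(n,m)$ be the supremum, over all instances with $n$ clients and all demands, of the gap of the system of *all* valid $m$-client inequalities.

We use the existence of bounded-degree expanders (see Hoory et al., 2006). There are constants $\Delta\ge3$ and $\eta>0$ such that, for every $N\ge2$, some graph on $N$ vertices has maximum degree at most $\Delta$, and each set $U$ of at most $N/2$ vertices has at least $\eta|U|$ neighbors outside $U$.

**Proposition 3.1.** *There is an absolute constant $c>0$ such that $\Gamma(n,m)\ge c\log_2(2n/m)$ for all $2\le m\le n$. The bound is attained with $J=A$ and unit demands.*

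**Proof.** Put $N=n-1$ and $r=\lfloor N/2\rfloor$. If $m\Delta>r$, then $n/m$ is bounded by a constant, and it suffices to note that every gap is at least 1. Otherwise, let $R\ge1$ be the largest integer with $m\Delta^R\le r$.

Take an expander with vertex set $V$, $|V|=N$, and graph distance $\delta$. Add one point $o$, let $J=A=V\cup\{o\}$ and $p=n-r$, and define

$$d_{ij}=\min\{\delta(i,j),R\},\qquad d_{io}=R-\tfrac12\qquad(i,j\in V).$$

This is a metric because $R\le2R-1$. With $z=r/N$, consider the point

$$y^*_o=x^*_{oo}=1,\qquad y^*_i=x^*_{ii}=1-z,\qquad x^*_{io}=z\qquad(i\in V),$$

whose other coordinates are zero. Its objective value is $r(R-\frac12)$.

We first show that this point satisfies every valid $m$-client inequality. Let $I$ be the set of clients of such an inequality. Let $U$ be the set of vertices at graph distance at most $R-1$ from $I\cap V$. Then $|U|\le m\Delta^R\le r$, and so $|V\setminus U|\ge r$. Draw a feasible solution as follows, always keeping $o$ open.

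- With probability $z$, close $U$ and a uniformly random set of $r-|U|$ vertices of $V\setminus U$.
- With probability $1-z$, close a uniformly random set of $r$ vertices of $V\setminus U$.

A vertex of $U$ is closed with probability $z$. Any other vertex is closed with probability $(r-z|U|)/(N-|U|)=z$. A client in $I\cap V$ is assigned to $o$ in the first case and to itself in the second. Client $o$ is always assigned to itself.

The mean of this random solution therefore agrees with $(x^*,y^*)$ on every variable of the inequality. Hence the inequality holds at $(x^*,y^*)$.

It remains to bound the optimum. For a set $S$ of $p$ open sites, let $W_t=\{i\in V:\delta(i,S\cap V)>t\}$. Then $|W_0|\le r\le N/2$. The set $W_t$ contains $W_{t+1}$ and all its neighbors, so $|W_{t+1}|\le|W_t|/(1+\eta)$. Client $o$ contributes at most $R\le r$. The value of $S$ is thus at most

$$r+\sum_{t\ge0}|W_t|\le r(2+1/\eta).$$

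The gap is at least $(R-\frac12)/(2+1/\eta)$. Since $R\ge1$ and $R>\log_\Delta(r/m)-1$, the result follows. □

Ties play no role in this construction. Adding distinct numbers from $(1/20,1/10)$ to the distances between distinct points removes them. This preserves the metric property and the assignments used above, and it changes each distance by a factor of at most $6/5$.

In particular, every system of one-client and two-client inequalities has worst-case gap $\Omega(\log n)$, whatever its size. A constant gap requires inequalities that involve a constant fraction of all clients.

## 4. A new set of constraints

Let $\mathcal S$ be the family of $p$-subsets of $J$, and write $f_S(i)=\min_{j\in S}d_{ij}$. Let $\rho_i$ be the $(r+1)$-th smallest of the distances $d_{ij}$, $j\in J$, counted with multiplicity, and put

$$D_i=\{d_{ij}:j\in J,\ d_{ij}\le\rho_i\}.$$

At most $r$ sites are strictly closer to $i$ than $\rho_i$. Consequently, $D_i$ is exactly the set of values taken by $f_S(i)$ for $S\in\mathcal S$.

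We denote by $\mathcal N$ the following $O(n^3)$ constraints:

$$x_{jj}=y_j\quad\forall j\in J,\tag{8}$$

$$x_{ij}=0\quad\forall i\in A,\ j\in J:\ d_{ij}>\rho_i,\tag{9}$$

$$\sum_{a:d_{ia}\le d_{ij}}x_{ka}\le\sum_{a:d_{ia}\le d_{ij}}x_{ia}\quad\forall i,k\in A,\ j\in J.\tag{10}$$

The first two families are clearly valid. For (10), note that if $k$ is assigned to a site within distance $d_{ij}$ of $i$, then that site is open, so $i$ is also assigned within that distance. Taking $k=j$ in (10) and using (8) gives $\mathcal{CC}$. Thus $\mathcal N$ is a set of two-client CAC.

Call a function $f$ on $A$ a *profile* if

$$f(i)\in D_i\quad\text{and}\quad|f(i)-f(k)|\le d_{ik}\qquad\forall i,k\in A.$$

There are finitely many profiles, and each $f_S$ is one of them. Let $s(f)=|\{j\in J:f(j)>0\}|$. We have $s(f_S)=r$, but $s(f)$ can be much larger for other profiles.

**Proposition 4.1.** *If $(x,y)$ satisfies (2)–(5) and $\mathcal N$, there is a random profile $f$ such that*

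$$\Pr[f(i)=t]=\sum_{j:d_{ij}=t}x_{ij}\quad\forall i\in A,\ t\in D_i,\qquad\text{and}\qquad\mathbb E\,s(f)=r.$$

**Proof.** Let $F_i(t)=\sum_{j:d_{ij}\le t}x_{ij}$. The triangle inequality and (10) give

$$F_k(t)\le\sum_{a:d_{ia}\le t+d_{ik}}x_{ka}\le F_i(t+d_{ik}).$$

Draw one number $u$ uniformly from $(0,1]$ and put $f(i)=\min\{t:F_i(t)\ge u\}$ for all $i$. Then $f(i)$ has the stated distribution, and it lies in $D_i$ by (9). The displayed inequality yields $f(i)\le f(k)+d_{ik}$. Finally, (8) and (4) give $\mathbb E\,s(f)=\sum_{j\in J}(1-x_{jj})=r$. □

Next we measure how far a profile is from being feasible. For $0<\varepsilon<1$, define the balls

$$B_i^\varepsilon(f)=\{j\in J:d_{ij}<\varepsilon f(i)\}.$$

Each has at most $r$ elements. An *$\varepsilon$-cover* of $f$ is a list of subsets of $J$, each of size at most $r$, such that every nonempty ball lies inside one of them. Let $\tau_\varepsilon(f)$ be the least possible sum of the sizes of the sets in an $\varepsilon$-cover.

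It costs nothing to treat more general objectives. Let $g_i:[0,\infty)\to[0,\infty)$, $i\in A$, be nondecreasing functions, and put

$$\mathrm{OPT}_g=\max_{S\in\mathcal S}\sum_{i\in A}g_i(f_S(i)).$$

Problem (1) is the case $g_i(t)=P_it$.

**Proposition 4.2.** *Every profile $f$ satisfies*

$$\sum_{i\in A}g_i(\varepsilon f(i))\le\Big(1+\frac{2\tau_\varepsilon(f)}r\Big)\mathrm{OPT}_g.$$

**Proof.** Start from an optimal $\varepsilon$-cover, adding the empty set if the list is empty. While two sets have sizes summing to at most $r$, replace them by their union.

Suppose that $M$ sets remain. If $M\ge2$, any two of them have sizes summing to more than $r$, so $\tau_\varepsilon(f)>Mr/2$. In all cases $M\le1+2\tau_\varepsilon(f)/r$.

Enlarge each set to size $r$ and take complements in $J$. This gives $S_1,\dots,S_M\in\mathcal S$. For each client $i$, some $S_\ell$ misses $B_i^\varepsilon(f)$, and so $f_{S_\ell}(i)\ge\varepsilon f(i)$. Since the $g_i$ are nonnegative and nondecreasing,

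$$\sum_ig_i(\varepsilon f(i))\le\sum_{\ell=1}^M\sum_ig_i(f_{S_\ell}(i))\le M\,\mathrm{OPT}_g.\qquad\square$$

The following result is our tool for building covers.

**Proposition 4.3.** *Fix a profile $f$ and $0<\varepsilon<1$. Write $B_i=B_i^\varepsilon(f)$ and $B=\bigcup_iB_i$. Let $Z_1,\dots,Z_M\subseteq J$ have size at most $r$. Suppose that nonnegative weights are given with the following properties.*

1. *Each client $i$ with $B_i\ne\emptyset$ has weights $w_i(1),\dots,w_i(M)$, not all zero, and $w_i(\ell)>0$ implies $B_i\subseteq Z_\ell$.*
2. *Each $j\in B$ has weights $w_j^-(\ell)$ and $w_j^+(\ell)$, with $\sum_\ell w_j^-(\ell)>0$, such that $w_j^-(\ell)\le w_i(\ell)\le w_j^+(\ell)$ whenever $j\in B_i$.*

*Then*

$$\tau_\varepsilon(f)\le\sum_{j\in B}\frac{\sum_\ell w_j^+(\ell)}{\sum_\ell w_j^-(\ell)}.$$

**Proof.** Let $E_1,\dots,E_M$ be independent exponential random variables of mean 1. Each client with a nonempty ball chooses the index $\ell$ that minimizes $E_\ell/w_i(\ell)$, where division by zero gives $+\infty$. Let $Z'_\ell$ be the union of the balls of the clients that choose $\ell$. Since $Z'_\ell\subseteq Z_\ell$, these sets form an $\varepsilon$-cover.

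If $j\in Z'_\ell$, then some client $i$ with $j\in B_i$ chose $\ell$. Therefore $w_j^+(\ell)>0$ and

$$\frac{E_\ell}{w_j^+(\ell)}\le\frac{E_\ell}{w_i(\ell)}\le\frac{E_h}{w_i(h)}\le\frac{E_h}{w_j^-(h)}\quad\forall h\ne\ell.$$

The outer terms are independent exponential variables that do not depend on $i$. Hence

$$\Pr[j\in Z'_\ell]\le\frac{w_j^+(\ell)}{w_j^+(\ell)+\sum_{h\ne\ell}w_j^-(h)}\le\frac{w_j^+(\ell)}{\sum_hw_j^-(h)}.$$

Summing over $j$ and $\ell$ bounds the expected total size of the cover. □

A *price table* $\alpha$ consists of numbers $\alpha_j(t)\ge0$, for $j\in J$ and $t\in D_j$, with $\alpha_j(0)=0$. The price of a profile is

$$\alpha(f)=\sum_{j\in J}\alpha_j(f(j)).$$

We want a table that charges every profile at least its covering cost and charges every feasible solution only $O(r)$. We first achieve the second property on average.

**Proposition 4.4.** *Let $\nu$ be a probability distribution on $\mathcal S$ with full support. There is a price table $\alpha$ such that*

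1. *$\alpha(f)\ge\tau_{1/7}(f)$ for every profile $f$;*
2. *$\sum_{S\in\mathcal S}\nu(S)\,\alpha(f_S)\le3r$.*

**Proof.** Let $\pi_j(t)=\nu\{S:f_S(j)\ge t\}$. This is positive for $t\le\rho_j$, because $\nu$ has full support. Define

$$\alpha_j(t)=\frac{\pi_j(t/8)}{\pi_j(t/2)}\qquad(t\in D_j,\ t>0).\tag{11}$$

*Part 1.* We apply Proposition 4.3 with $\varepsilon=1/7$ to the sets $Z_S=J\setminus S$, $S\in\mathcal S$. With $\mathbf 1[\cdot]$ denoting an indicator, take

$$\begin{aligned}w_i(S)&=\nu(S)\,\mathbf 1[f_S(i)\ge2f(i)/7],\\ w_j^-(S)&=\nu(S)\,\mathbf 1[f_S(j)\ge f(j)/2],\\ w_j^+(S)&=\nu(S)\,\mathbf 1[f_S(j)\ge f(j)/8].\end{aligned}$$

Since $f(i)\le\rho_i$ and $f(j)\le\rho_j$, neither $w_i$ nor $w_j^-$ vanishes identically. If $w_i(S)>0$, then $S$ misses $B_i$, so $B_i\subseteq Z_S$.

Now let $j\in B_i$. Then $d_{ij}<f(i)/7$, and hence

$$\tfrac67f(i)<f(j)<\tfrac87f(i).$$

In particular $f(j)>0$. The two comparisons of weights follow from $|f_S(i)-f_S(j)|\le d_{ij}$.

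- If $f_S(j)\ge f(j)/2$, then $f_S(i)>\frac37f(i)-\frac17f(i)=\frac27f(i)$. Thus $w_j^-\le w_i$.
- If $f_S(i)\ge\frac27f(i)$, then $f_S(j)>\frac17f(i)>\frac18f(j)$. Thus $w_i\le w_j^+$.

The term of site $j$ in Proposition 4.3 is exactly $\alpha_j(f(j))$, which proves part 1.

*Part 2.* Fix $j$, and let $\xi=f_S(j)$ with $S$ drawn from $\nu$. For $t\in D_j$ with $t>0$,

$$\alpha_j(t)=1+\frac{\Pr[t/8\le\xi<t/2]}{\pi_j(t/2)}.$$

Taking expectations and exchanging the order of summation gives

$$\mathbb E\,\alpha_j(\xi)=\Pr[\xi>0]+\sum_{v>0}\Pr[\xi=v]\sum_{2v<t\le8v}\frac{\Pr[\xi=t]}{\pi_j(t/2)},\tag{12}$$

where $v$ and $t$ range over $D_j$.

For any $b>0$, each $t\in(b,2b]$ satisfies $\pi_j(t/2)\ge\Pr[b<\xi\le2b]$. The values of $t$ in $(b,2b]$ therefore contribute at most 1 to the inner sum of (12). The interval $(2v,8v]$ is the union of two such intervals, so

$$\mathbb E\,\alpha_j(\xi)\le3\Pr[\xi>0]=3\Pr[j\notin S].$$

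Every $S\in\mathcal S$ omits exactly $r$ sites, and summing over $j$ proves part 2. □

**Proposition 4.5.** *There is a price table $\alpha^*$, depending only on $A,d,J,p$, such that $\alpha^*(f)\ge\tau_{1/7}(f)$ for every profile $f$ and $\alpha^*(f_S)\le3r$ for every $S\in\mathcal S$.*

**Proof.** The tables that satisfy the first condition form a polyhedron $\mathcal P$, which is nonempty by Proposition 4.4. Let $(\alpha^*,\gamma^*)$ be an optimal solution of the linear program

$$\min\{\gamma:\ \alpha\in\mathcal P,\ \ \alpha(f_S)\le\gamma\ \ \forall S\in\mathcal S\}.\tag{13}$$

It is feasible and bounded below by 0. By linear programming duality, there is a probability distribution $\nu^*$ on $\mathcal S$ with

$$\gamma^*=\min_{\alpha\in\mathcal P}\sum_S\nu^*(S)\,\alpha(f_S).$$

For $0<\lambda<1$, let $\nu$ be $(1-\lambda)\nu^*$ plus $\lambda$ times the uniform distribution. Take the table $\alpha\in\mathcal P$ that Proposition 4.4 provides for $\nu$. Prices are nonnegative, so

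$$\gamma^*\le\sum_S\nu^*(S)\,\alpha(f_S)\le\frac1{1-\lambda}\sum_S\nu(S)\,\alpha(f_S)\le\frac{3r}{1-\lambda}.$$

Letting $\lambda\to0$ gives $\gamma^*\le3r$. □

We can now state the new inequality:

$$\sum_{j\in J}\ \sum_{a\in J:\,d_{ja}\le\rho_j}\alpha^*_j(d_{ja})\,x_{ja}\le3r.\tag{$\mathcal G$}$$

At a feasible solution with open set $S$, its left hand side equals $\alpha^*(f_S)$. Hence $\mathcal G$ is valid.

**Proposition 4.6.** *If $(x,y)$ satisfies (2)–(5), $\mathcal N$ and $\mathcal G$, then for all nonnegative nondecreasing functions $g_i$,*

$$\sum_{i\in A}\sum_{j\in J}g_i(d_{ij}/7)\,x_{ij}\le7\,\mathrm{OPT}_g.$$

*In particular, $\mathcal N$ together with $\mathcal G$ has gap at most 49 for every vector of nonnegative demands.*

**Proof.** Let $f$ be the random profile of Proposition 4.1. The left hand side of $\mathcal G$ equals $\mathbb E\,\alpha^*(f)$, so $\mathbb E\,\tau_{1/7}(f)\le3r$. Proposition 4.2 gives

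$$\sum_{i,j}g_i(d_{ij}/7)\,x_{ij}=\mathbb E\sum_ig_i(f(i)/7)\le\Big(1+\frac{2\cdot3r}r\Big)\mathrm{OPT}_g=7\,\mathrm{OPT}_g.$$

The last assertion is the case $g_i(t)=P_it$. □

The bound 49 also holds for every objective $\sum_{i,j}g_i(d_{ij})x_{ij}$ with nonnegative, nondecreasing and concave $g_i$, because then $g_i(t/7)\ge g_i(t)/7$.

The coefficients of $\mathcal G$ are small. Every $t\in D_j$ occurs in some feasible solution, so $\alpha_j^*(t)\le3r$. Rounding all coefficients up and replacing the right hand side by $4r$ preserves validity, since exactly $r$ sites have $f_S(j)>0$. The same proof then gives gap at most 63 for an inequality with integer coefficients between 0 and $3r$.

## 5. Adaptation to a limited number of clients

Fix $2\le m\le n$ and put $K=\lceil n/m\rceil$. Partition $J$ into $K$ groups $J_1,\dots,J_K$ of size at most $m$, allowing empty groups. Since $\alpha^*\ge0$, the following $m$-client inequalities are valid:

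$$\sum_{j\in J_h}\ \sum_{a\in J:\,d_{ja}\le\rho_j}\alpha^*_j(d_{ja})\,x_{ja}\le3r\quad\forall h=1,\dots,K.\tag{$\mathcal G_m$}$$

Their sum is $\mathcal G$ with the right hand side multiplied by $K$. The next result shows that this loss can be recovered by shrinking the balls by a factor of order $\log(2K)$.

**Proposition 5.1.** *Let $\varepsilon=1/(31\log_2(2K))$. Every profile $f$ satisfies*

$$\tau_\varepsilon(f)\le2s(f)+\frac2K\,\tau_{1/7}(f).$$

**Proof.** Let $Z_1,\dots,Z_M$ be an optimal $1/7$-cover of $f$. Let $\mu_j$ be the number of its sets that contain $j$, so that $\sum_j\mu_j=\tau_{1/7}(f)$. For $f(i)>0$, define

$$u_\ell(i)=\min\{f(i),\,7\,d(i,J\setminus Z_\ell)\},\qquad\varphi_\ell(i)=\frac{u_\ell(i)}{f(i)}\in[0,1].$$

The set $J\setminus Z_\ell$ is nonempty because $p\ge1$. If $B_i^{1/7}(f)\ne\emptyset$, the covering property gives an index $\ell$ with $\varphi_\ell(i)=1$. This applies to every client with $B_i^\varepsilon(f)\ne\emptyset$, and to every site with a positive value of $f$.

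Let $j\in B_i^\varepsilon(f)$. Then $f(j)>(1-\varepsilon)f(i)>0$. Also $|u_\ell(i)-u_\ell(j)|\le7d_{ij}$, so

$$|\varphi_\ell(i)-\varphi_\ell(j)|\le\frac{|u_\ell(i)-u_\ell(j)|+\varphi_\ell(j)\,|f(j)-f(i)|}{f(i)}\le\frac{8d_{ij}}{f(i)}<8\varepsilon.\tag{14}$$

We apply Proposition 4.3 with

$$\begin{aligned}w_i(\ell)&=K^{\varphi_\ell(i)}\,\mathbf 1[\varphi_\ell(i)\ge7\varepsilon],\\ w_j^-(\ell)&=K^{\varphi_\ell(j)-8\varepsilon}\,\mathbf 1[\varphi_\ell(j)\ge15\varepsilon],\\ w_j^+(\ell)&=K^{\varphi_\ell(j)+8\varepsilon}\,\mathbf 1[j\in Z_\ell].\end{aligned}$$

If $w_i(\ell)>0$, then $d(i,J\setminus Z_\ell)\ge\varepsilon f(i)$, so $B_i^\varepsilon(f)\subseteq Z_\ell$. Together with (14), this gives $w_j^-\le w_i\le w_j^+$ for $j\in B_i^\varepsilon(f)$. Since $15\varepsilon<1$, the indices at which $\varphi_\ell(i)=1$ or $\varphi_\ell(j)=1$ show that $w_i$ is not identically zero and that

$$\sum_\ell w_j^-(\ell)\ge K^{1-8\varepsilon}.$$

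For a fixed site $j$, we distinguish two kinds of indices.

- If $\varphi_\ell(j)\ge15\varepsilon$, then $w_j^+(\ell)\le K^{16\varepsilon}w_j^-(\ell)$.
- Otherwise $w_j^+(\ell)\le K^{23\varepsilon}$, and at most $\mu_j$ of these weights are nonzero.

The choice of $\varepsilon$ gives $K^{31\varepsilon}\le2$. Therefore

$$\frac{\sum_\ell w_j^+(\ell)}{\sum_\ell w_j^-(\ell)}\le K^{16\varepsilon}+\mu_jK^{31\varepsilon-1}\le2+\frac{2\mu_j}K.$$

At most $s(f)$ sites lie in a ball, and summing over them completes the proof. □

**Proposition 5.2.** *For $2\le m\le n$, the system formed by $\mathcal N$ and $\mathcal G_m$ has gap at most $527\log_2(2\lceil n/m\rceil)$ for every vector of nonnegative demands. Consequently,*

$$\Gamma(n,m)=\Theta\big(\log(2n/m)\big),$$

*with absolute implied constants.*

**Proof.** Let $(x,y)$ satisfy (2)–(5), $\mathcal N$ and $\mathcal G_m$, and let $f$ be the random profile of Proposition 4.1. Then $\mathbb E\,s(f)=r$. Summing the inequalities $\mathcal G_m$ gives

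$$\mathbb E\,\tau_{1/7}(f)\le\mathbb E\,\alpha^*(f)\le3Kr.$$

By Proposition 5.1, $\mathbb E\,\tau_\varepsilon(f)\le8r$. Proposition 4.2 with $g_i(t)=P_it$ now yields

$$\varepsilon\sum_{i,j}P_id_{ij}x_{ij}\le17\,\mathrm{OPT}_g.$$

The gap is thus at most $17/\varepsilon=527\log_2(2K)$. Each of the $O(n^3)$ constraints used involves at most $m$ clients, and Proposition 3.1 supplies the matching lower bound. □

## 6. Conclusions

Table 1 collects the results. They concern objective (1) with metric distances and nonnegative demands, without opening costs or side constraints.

**Table 1.** Worst-case gaps.

| Constraints | Clients per inequality | Cardinality | Gap |
|---|---|---|---|
| $\mathcal{CGLM}$ and $\mathcal{EMR}$ | $\le2$ | $O(n^3)$ | unbounded |
| All valid two-client inequalities | $\le2$ | unrestricted | $\Theta(\log n)$ |
| All valid $m$-client inequalities, $2\le m\le n$ | $\le m$ | unrestricted | $\Theta(\log(2n/m))$ |
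| $\mathcal N$ and $\mathcal G_m$ | $\le m$ | $O(n^3)$ | $\Theta(\log(2n/m))$ |
| $\mathcal N$ and $\mathcal G$ | $\le2$, except in one inequality | $O(n^3)$ | $\le49$ |

The classification of Espejo et al. (2012) takes place among inequalities with at most two clients. No further strengthening within that class can bring the worst-case gap below order $\log n$. A single inequality on many clients brings it down to a constant, for all demands at once. The known families can be added to the new constraints without affecting any of the upper bounds.

Two questions remain open. The first is the best gap attainable by polynomially many demand-independent inequalities; we have no reason to believe that 49 is optimal. The second is computational. Program (13) has exponential size, so our results give small formulations but no polynomial-time approximation algorithm. It would be useful to identify classes of metrics for which suitable coefficients can be found efficiently.
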